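# A Difference-of-Squares Proof of the Propagation Bound for Collective Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In collective classification, a mistake on one instance can spread to its neighbors. Xiang and Neville measure this effect by a propagation coefficient, and their main theorem bounds the coefficient by the oscillation of the interaction potentials. We give a short algebraic proof of the sharp form of this bound. A change in conditional probability is written as $u^2-v^2=(u-v)(u+v)$, where the potentials control the ratio of $u$ to $v$, and $u+v\le 1$. The argument needs no interpolation, optimization or case distinction. We also show that the constant $1/8$ in the original statement is incorrect. The constant we prove, $1/4$, is the best possible.

## 1. INTRODUCTION

Probabilistic relational models predict the labels of linked instances jointly. When few labels are observed, each prediction rests on other uncertain predictions, so it is useful to know how much error an instance can inherit. Xiang and Neville [9] bound the inherited fraction by a *propagation coefficient* $\kappa_i$. Their main theorem (Proposition 1 in [9]) bounds $\kappa_i$ by a constant times $\sum_j\Delta_{ij}$, where $\Delta_{ij}$ measures the effect of the unlabeled neighbor $j$ on the potential of instance $i$.

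The theorem is printed with the constant $1/8$. **In that form it is false**, already on a network of two nodes. We prove

$$\kappa_i\;\le\;\sum_j\tanh\frac{\Delta_{ij}}4\;\le\;\frac14\sum_j\Delta_{ij}$$

for any finite label set and cliques of any size, and we show that no constant below $1/4$ is valid. We also obtain Lemma 1 and the error inequality (7) of [9] with their original constants.

The difficulty lies in comparing two exponential family distributions. The sharp comparison inequality is known [2, 4, 6, 8], and our contribution is a simpler derivation. The shortest earlier proofs we know first derive a bound involving unknown probabilities or likelihood ratios, and then find its worst case. We replace both stages by a single factorization. Those proofs are already brief, so the saving over them is modest, while the saving over [9] is substantial. Section 5 makes the comparison precise.

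## 2. BACKGROUND

Let $G$ be a finite network whose instances take labels in a finite set $\mathcal Y$. The model $P$ is a Markov network with log-linear clique potentials. We write $\mathbf y^*$ for the true labels and $L$ for the labeled instances. The attributes and the observed labels $\mathbf y_L^*$ are held fixed.

Fix an unlabeled instance $i$ with Markov blanket $\partial i$, and let $U=\partial i\setminus L$. Given labels $\mathbf w\in\mathcal Y^U$ for these neighbors, the conditional probability distribution (CPD) of $i$ is

$$p_{\mathbf w}(y)\;\propto\;\exp\{\varphi_i^S(y)+\varphi_i^I(y,\mathbf w)\}.\tag{1}$$

The self potential $\varphi_i^S$ and the interaction potential $\varphi_i^I$ may be arbitrary real-valued functions.

For $f:\mathcal Y\to\mathbb R$, let $\operatorname{osc}f=\max f-\min f$. We measure the difference between two distributions by the total variation distance

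$$\nu(p,q)=\frac12\sum_y|p(y)-q(y)|=\max_{A\subseteq\mathcal Y}\big(p(A)-q(A)\big).\tag{2}$$

The two expressions agree because the positive and negative parts of $p-q$ have equal sums. Taking $A$ to be $\{y\}$ or its complement shows that $|p(y)-q(y)|\le\nu(p,q)$.

## 3. ERROR ANALYSIS OF COLLECTIVE INFERENCE

Following [9], define the error and the propagation error of instance $i$ by

$$\epsilon_i=1-P(y_i^*\mid\mathbf y_L^*),\qquad \gamma_i=p_{\mathbf w^*}(y_i^*)-P(y_i^*\mid\mathbf y_L^*),$$

where $\mathbf w^*=\mathbf y_U^*$. Write $\mathbf w\sim_j\mathbf w'$ when two configurations agree outside $j\in U$. The microscopic dependencies and the propagation coefficient are

$$\sigma_{ij}=\max_{\mathbf w\sim_j\mathbf w',\;y}|p_{\mathbf w}(y)-p_{\mathbf w'}(y)|,\qquad 
\delta_{ij}=\max_{\mathbf w\sim_j\mathbf w'}\nu(p_{\mathbf w},p_{\mathbf w'}),\qquad 
\kappa_i=\sum_{j\in U}\sigma_{ij}.$$

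By the remark after (2), $\sigma_{ij}\le\delta_{ij}$.

To see why $\kappa_i$ matters, correct the wrong coordinates of a configuration $\mathbf w$ one at a time. Correcting coordinate $j$ moves the probability of $y_i^*$ by at most $\sigma_{ij}$, so

$$|p_{\mathbf w^*}(y_i^*)-p_{\mathbf w}(y_i^*)|\le\sum_{j\in U}\sigma_{ij}\,\mathbf 1[w_j\ne y_j^*].$$

Now average over $\mathbf w$ drawn from $P(\cdot\mid\mathbf y_L^*)$. The mean of $p_{\mathbf w}(y_i^*)$ is $P(y_i^*\mid\mathbf y_L^*)$, and the mean of the $j$th indicator is $\epsilon_j$. Therefore

$$|\gamma_i|\;\le\;\sum_{j\in U}\sigma_{ij}\epsilon_j\;\le\;\kappa_i\max_{j\in U}\epsilon_j,\tag{3}$$

with an empty maximum read as zero. This gives inequality (7) of [9]. The telescoping idea is the same as theirs, carried out before averaging.

### 3.1 Bounding the propagation coefficient

**LEMMA 1.** *Let $p\propto e^f$ and $q\propto e^g$ be distributions on $\mathcal Y$ with $\operatorname{osc}(f-g)\le D$. Then $\nu(p,q)\le\tanh(D/4)$.*

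**PROOF.** Put $K=e^{D/2}$ and $t=\frac{K-1}{K+1}=\tanh(D/4)$. For any $A\subseteq\mathcal Y$, let

$$u=\sqrt{p(A)\,q(A^c)},\qquad v=\sqrt{q(A)\,p(A^c)}.$$

The hypothesis gives $p(y)q(z)\le K^2q(y)p(z)$ for all $y,z$, since both sides carry the same normalizing constants. Summing over $y\in A$ and $z\in A^c$ yields $u\le Kv$, which rearranges to $u-v\le t(u+v)$. By the AM–GM inequality,

$$u+v\le\frac{p(A)+q(A^c)}2+\frac{q(A)+p(A^c)}2=1.$$

Hence

$$p(A)-q(A)\;=\;u^2-v^2\;\le\;t\,(u+v)^2\;\le\;t.\qquad\square$$

Since $\tanh x\le x$ for $x\ge0$, we also have $\nu(p,q)\le D/4$, which is Lemma 1 of [9].

As in [9], the oscillation of the interaction potential with respect to neighbor $j$ is

$$\Delta_{ij}=\max_{\mathbf w\sim_j\mathbf w'}\operatorname{osc}\big(\varphi_i^I(\cdot,\mathbf w)-\varphi_i^I(\cdot,\mathbf w')\big).\tag{4}$$

**PROPOSITION 1.** *Every unlabeled instance $i$ satisfies*

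$$\kappa_i\;\le\;\sum_{j\in U}\tanh\frac{\Delta_{ij}}4\;\le\;\frac14\sum_{j\in U}\Delta_{ij}.\tag{5}$$

**PROOF.** Let $\mathbf w\sim_j\mathbf w'$. The self potential cancels when the two exponents in (1) are subtracted, so Lemma 1 applies to $p_{\mathbf w}$ and $p_{\mathbf w'}$ with $D=\Delta_{ij}$. Thus $\sigma_{ij}\le\delta_{ij}\le\tanh(\Delta_{ij}/4)\le\Delta_{ij}/4$. Sum over $j$. $\square$

Inserting the same bound on $\sigma_{ij}$ into (3) gives

$$|\gamma_i|\;\le\;\sum_{j\in U}\epsilon_j\tanh\frac{\Delta_{ij}}4.\tag{6}$$

Two conventions in [9] deserve comment. First, that paper also writes the oscillation as

$$\Delta'_{ij}=2\max_{\mathbf w\sim_j\mathbf w',\;y}\big(\varphi_i^I(y,\mathbf w)-\varphi_i^I(y,\mathbf w')\big).$$

Exchanging $\mathbf w$ and $\mathbf w'$ shows that this is twice the largest absolute difference. Hence $\Delta_{ij}\le\Delta'_{ij}$, and (5) and (6) hold under either definition. Second, we have fixed the observed labels in all maxima, as the proof in [9] does. If they are allowed to vary in $\sigma_{ij}$, $\delta_{ij}$ and $\Delta_{ij}$, our proof is unchanged.

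## 4. SHARPNESS OF THE BOUND

### 4.1 Why can the constant not be 1/8?

Take two unlabeled nodes with labels in $\{0,1\}$ and true labels $y_1^*=y_2^*=1$. Let

$$P(y_1,y_2)\propto\exp\{\theta\,\mathbf 1[y_1=y_2]\},\qquad\theta>0.$$

This is the form of edge potential used in the experiments of [9]. Given $y_2$, node 1 takes the same label with probability $e^\theta/(1+e^\theta)$. Flipping $y_2$ changes the two values of its potential by $\theta$ and $-\theta$. By symmetry, both marginals are uniform. Therefore

$$\Delta_{12}=\Delta'_{12}=2\theta,\qquad 
\kappa_1=\frac{e^\theta-1}{e^\theta+1}=\tanh\frac{\Delta_{12}}4,\qquad 
\epsilon_2=\frac12,\qquad 
\gamma_1=\frac{\kappa_1}2.$$

Thus (6) and the first inequality in (5) are equalities for every $\theta$.

At $\theta=\log3$ we have $\kappa_1=1/2$, whereas $\Delta_{12}/8=(\log3)/4<0.28$. This refutes the printed bound under both definitions of the oscillation. Because $\gamma_1=\kappa_1\epsilon_2$, it also refutes the resulting bound on the propagation error. Finally, $\kappa_1/\Delta_{12}\to1/4$ as $\theta\to0$, so every constant below $1/4$ fails.

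The slip in [9] occurs in passing from the lemma to the proposition. The lemma supplies $\Delta_{ij}/4$, and no later step justifies a further factor of $1/2$.

### 4.2 Does the correction affect the mixture model?

It does not. The algorithm of [9] uses its estimate $\hat\kappa_i=\frac18\sum_j\Delta_{ij}$ only through the mixture weight

$$\lambda_i=\exp\{-\tau\max(\hat\kappa_i-\kappa_0,0)\},$$

where $\tau$ and $\kappa_0$ are tuned on the training network. Doubling $\hat\kappa_i$ and replacing $(\tau,\kappa_0)$ by $(\tau/2,2\kappa_0)$ preserves every weight, so the family of classifiers is the same.

## 5. RELATED WORK

Single-site dependency coefficients go back to Dobrushin [3], and Simon [7] gave a classical estimate of them in terms of potentials. The argument in [9] belongs to this tradition. It introduces a path of potentials, differentiates the normalized distribution, applies Cauchy–Schwarz, bounds a variance by a range, and integrates. Our proof uses none of these steps and gives a stronger bound.

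The quantity $\operatorname{osc}(f-g)$ is the Hilbert projective distance between $p$ and $q$. In that language, Lemma 1 is a special case of Proposition 7 of Reeb, Kastoryano and Wolf [6], which covers general cones. Their proof is also free of calculus. It introduces the extreme likelihood ratios $m\le1\le M$, sets aside the case $m=M$, and constructs and verifies a common minorant of the two distributions. This gives

$$\nu(p,q)\le\frac{(M-1)(1-m)}{M-m},$$

which is then bounded in terms of $M/m$ using AM–GM. The same intermediate estimate follows from a chord bound on a convex function (see, e.g., [5, Lemma SC.2]). Our proof does not need this estimate. Liu and Domke [4] obtain the hyperbolic tangent bound for pairwise Markov random fields. Cohen and Fausti [2, Theorem 5.1] derive it from the geometry of Hilbert balls and a maximization by calculus.

The closest argument to ours is that of Wu and Xu [8, Lemma 1]. They pass to the event on which one distribution exceeds the other, bound the gap by a function of the probability of that event, and locate the maximum of this function. We share the reduction to an event and its complement. The factorization of $u^2-v^2$ removes the need to form the function or maximize it. For the weaker linear bound alone, one can also finish quickly with the familiar fact that the logistic function has slope at most $1/4$.

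Two further ingredients are classical. Summing cross-ratio inequalities is standard in the theory of the projective metric developed by Birkhoff [1]. The ratio $(u-v)/(u+v)$ is Yule's coefficient of colligation [10] for the $2\times2$ table with rows $(p(A),p(A^c))$ and $(q(A),q(A^c))$. Our last step amounts to comparing this coefficient with the difference of proportions, and we claim no novelty for that scalar fact.

## 6. CONCLUSIONS AND FUTURE WORK

The propagation bound of Xiang and Neville follows from one summation, the AM–GM inequality and a difference of squares. The proof gives the sharp dependence $\tanh(\Delta_{ij}/4)$ on each neighbor, and a two-node example shows that the correct linear constant is $1/4$.

The step $u+v\le1$ is wasteful when both CPDs strongly favor the same label. Keeping the factor $(u+v)^2$ may therefore give better mixture weights for instances with informative attributes. We have not tested this.

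## 7. REFERENCES

[1] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85:219–227, 1957.

[2] S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

[3] R. L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory Probab. Appl.*, 13:197–224, 1968.

[4] X. Liu and J. Domke. Projecting Markov random field parameters for fast mixing. In *NIPS*, 2014. arXiv:1411.1119.

[5] A. Mihajlovic. SU(2) Yang-Mills: Spectral bounds, vacuum concentration, and criteria for the continuum limit. arXiv:2611.11534, 2026.

[6] D. Reeb, M. J. Kastoryano, and M. M. Wolf. Hilbert's projective metric in quantum information theory. *J. Math. Phys.*, 52:082201, 2011. arXiv:1102.5170.

[7] B. Simon. A remark on Dobrushin's uniqueness theorem. *Commun. Math. Phys.*, 68:183–185, 1979.

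[8] L. Wu and B. C. Xu. Behavioral consistency in machine learning. arXiv:2606.07581, 2026.

[9] R. Xiang and J. Neville. Understanding propagation error and its effect on collective classification. In *MLG '11*, San Diego, 2011. All statement numbers and constants cited here refer to this version.

[10] G. U. Yule. On the methods of measuring association between two attributes. *J. Roy. Statist. Soc.*, 75:579–652, 1912.
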